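# The Learning Runtime of Sequential Minimal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long SMO takes to learn a kernel SVM, and find that the answer depends on the working set rule. With the maximal violating pair, unmodified SMO matches the learning runtime of the Stochastic Batch Perceptron. With the second-order rule used in LIBSVM, it can be slower by a factor of the sample size, even on i.i.d. data and with any stopping rule. This factor is tight at fixed tolerance.

## 1 Introduction

We analyze Sequential Minimal Optimization (SMO; Platt, 1998), the standard solver for kernel Support Vector Machines, as a learning algorithm. Suppose some predictor of norm at most $B$ has expected hinge loss at most $\mathcal L^*$. The *learning runtime* is the time needed to reach generalization error $\mathcal L^*+\epsilon$ (Bottou & Bousquet, 2008; Shalev-Shwartz & Srebro, 2008).

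Cotter, Shalev-Shwartz and Srebro (2012) showed that, for $\epsilon=\Omega(\mathcal L^*)$, their Stochastic Batch Perceptron (SBP) has learning runtime $\tilde O(B^4/\epsilon)$, against $\tilde O(B^4/\epsilon^2)$ for dual decomposition. The latter is only an upper bound, and it concerns a specially designed method. For SMO itself, they noted that the known linear rate begins after an unknown number of iterations. They also observed that its test error barely improves until late in the run. Whether SMO is really slower was left unresolved.

We prove three results.

- **With the maximal violating pair, SMO is as fast as the SBP**, up to logarithmic factors, for all $B$, $\mathcal L^*$ and $\epsilon$. At the sample sizes used for learning, its iteration count on every training set is within a logarithmic factor of the best possible.
- **With the second-order rule, which replaced it in LIBSVM, the runtime is $\tilde\Theta(B^6/\epsilon^2)$** for $\epsilon=\Omega(\mathcal L^*)$ and the usual range of regularization parameters. On one fixed distribution in $\mathbb R^3$, with $C=1$, it takes $\Theta(n^3)$ time on $n$ examples.
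- **Stopping early does not improve these bounds.** Moreover, with enough data, the first rule has a slow initial stage on every noisy distribution.

## 2 Setup and Formulations

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a kernel with a separable feature space and $K(x,x)\le1$. For the predictor $x\mapsto\langle w,\Phi(x)\rangle+b$, write $\mathcal L$, $\hat{\mathcal L}$ and $\mathcal L_{0/1}$ for the expected hinge loss, empirical hinge loss and generalization error. Given $n$ examples and $\lambda>0$, put $C=1/(\lambda n)$. The primal and dual objectives are

$$P(w,b)=\tfrac12\|w\|^2+\tfrac1\lambda\hat{\mathcal L}(w,b),\qquad D(\alpha)=\sum_i\alpha_i-\tfrac12\Big\|\sum_i\alpha_iy_i\Phi(x_i)\Big\|^2,$$

where $\alpha\in[0,C]^n$ and $\sum_iy_i\alpha_i=0$. Let $D^*$ be their common optimal value, and define

$$m=D^*/C=n\cdot\min_{w,b}\Big(\tfrac\lambda2\|w\|^2+\hat{\mathcal L}(w,b)\Big).$$

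We use the signed variables $\beta_i=y_i\alpha_i$, which lie in $[0,C]$ or $[-C,0]$. Then $w=\sum_i\beta_i\Phi(x_i)$, and the derivative of $D$ in $\beta_i$ is $F_i=y_i-\langle w,\Phi(x_i)\rangle$. Let $I_{\rm up}$ and $I_{\rm low}$ index the $\beta_i$ that can increase and decrease, respectively. The *violation* is

$$V=\max_{I_{\rm up}}F_i-\min_{I_{\rm low}}F_j .$$

SMO starts at $\alpha=0$ and halts when $V\le\tau$, for a tolerance $\tau\le1/8$. It takes $b$ to be the midpoint of the two extremes above. (If only one label occurs, it returns that constant. We omit this trivial case.)

An iteration selects $i\in I_{\rm up}$ and $j\in I_{\rm low}$ with $g=F_i-F_j>0$. Let $d=\|\Phi(x_i)-\Phi(x_j)\|\le2$. SMO adds $s$ to $\beta_i$ and subtracts it from $\beta_j$, where $s$ is the largest feasible value not exceeding $g/d^2$. The dual increases by

$$sg-s^2d^2/2\ \ge\ sg/2. \tag{2.1}$$

The step is *clipped* if it takes a variable to an end of its interval. Updating $F$ uses two rows of the kernel matrix and $\Theta(n)$ time.

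We consider the following rules, with ties going to the largest index.

- The **maximal violating pair** (MVP; Keerthi et al.,2001) has $g=V$. More generally, a **$\theta$-rule** is any rule with $g\ge\theta V$ (Chen et al., 2006).
- The **second-order rule** (Fan et al., 2005) takes $i$ maximizing $F_i$ over $I_{\rm up}$. It then takes $j$ maximizing the *slope* $g/d$.

Two lemmas hold whatever the rule.

**Lemma 2.1** (Proof in Appendix A). *Every feasible $\alpha$ with $D(\alpha)\ge0$ satisfies $\|\alpha\|_1\le4D^*$ and $D^*-D(\alpha)\le4D^*\max(V,0)$.*

**Lemma 2.2** (Proof in Appendix A). *When SMO halts, $(\tilde w,\tilde b)=(w,b)/(1-\tau/2)$ satisfies $P(\tilde w,\tilde b)\le(1+4\tau)D^*$.*

Rescaling does not change the classifier, so $\tau$ acts as a *relative* primal error.

## 3 First-Order SMO

### 3.1 Number of Iterations

The usual obstacle in analyzing SMO is a variable very close to its bound, which makes a step arbitrarily short. With enough data, this never happens.

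**Theorem 3.1.** *Suppose $4C\le\theta\tau$, or equivalently $n\ge4/(\theta\tau\lambda)$. Under any $\theta$-rule, every iterate lies in $\{0,C\}^n$ and satisfies*

$$D^*-D(\alpha^{(t)})\le e^{-\theta t/(8m)}D^*.$$

*SMO halts within $(8\ln(1/\tau)+3)m/\theta$ iterations. No choice of working sets makes it halt in fewer than $m/4$.*

*Proof.* Suppose $\alpha\in\{0,C\}^n$. Both selected variables have room $C$, and $g/d^2>\theta\tau/4\ge C$. Hence $s=C$, and the property persists.

By (2.1), the gain is at least $C\theta V/2$. By Lemma 2.1, this is at least a fraction $\theta/(8m)$ of the remaining gap, which proves the rate.

After $\lceil(8m/\theta)\ln(1/\tau)\rceil$ iterations the gap is at most $\tau D^*$. Each further iteration gains more than $C\theta\tau/2$, so at most $2m/\theta$ remain. The first iteration has $g=2$ and gains at least $C$, so $m\ge1$, which absorbs the rounding.

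For any rule, Lemma 2.1 gives $\|\alpha\|_1\ge D(\alpha)\ge D^*/2$ at termination. At least $m/2$ variables are then nonzero, and an iteration changes two. ∎

### 3.2 Learning Runtime

We use a generalization bound whose complexity term can be absorbed by the regularizer.

**Lemma 3.2** (Proof in Appendix B). *Fix $\eta,\epsilon,\delta\in(0,1]$. With probability at least $1-\delta$, all $(w,b)$ satisfy*

$$\mathcal L_{0/1}(w,b)\le(1+\eta)\hat{\mathcal L}(w,b)+\epsilon+\frac{96\ln(9/\epsilon)(\|w\|^2+b^2)+3\ln(1/\delta)}{\eta n}.$$

*The same holds with $\hat{\mathcal L}$ replaced by the fraction of examples with margin below $1$.*

**Theorem 3.3** (Proof in Appendix B). *Suppose $\|u\|\le B$ and $\mathcal L(u,b_u)\le\mathcal L^*$, where $B\ge1$. For $\epsilon,\delta,\theta\in(0,1]$, set*

$$\eta=\frac{\epsilon}{\mathcal L^*+\epsilon},\qquad\lambda=\frac{\epsilon}{B^2},\qquad\tau=\frac\eta8,\qquad n=\left\lceil\frac{600B^2}{\theta\eta\epsilon}\ln\frac9{\epsilon\delta}\right\rceil .$$

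*With probability at least $1-2\delta$, we have $D^*\le2B^2/\eta$, and the output of SMO under any rule has $\mathcal L_{0/1}\le\mathcal L^*+8\epsilon$. For fixed $\theta$, a $\theta$-rule then takes $\tilde O(B^2/\eta^2)$ iterations and total time*

$$\tilde O\left(\Big(\frac{\mathcal L^*+\epsilon}{\epsilon}\Big)^3\frac{B^4}{\epsilon}\right).$$

This is the guarantee of the SBP. The condition of Theorem 3.1 costs nothing here, because Lemma 3.2 already calls for $n\gtrsim1/(\eta\lambda)$.

### 3.3 Omitting the Unregularized Bias

Without a bias, SMO updates one variable, $b=0$, and $V=\max\{\max_{I_{\rm up}}F_i,\,-\min_{I_{\rm low}}F_j\}$. The gap bound in Lemma 2.1 doubles, and the proof of Lemma 2.2 applies with $\tau$ in place of $\tau/2$. Theorems 3.1 and 3.3 follow as before, with different constants.

## 4 Second-Order SMO

The second-order rule scores a pair by its gain in the absence of bounds. For nearby examples, that gain assumes a step far longer than $C$. The rule can therefore keep selecting pairs that achieve almost nothing.

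### 4.1 An Upper Bound

**Theorem 4.1** (Proof in Appendix C). *For every $C$, both rules halt within*

$$(2S+1)\big(1+32D^*/\tau^2\big)$$

*iterations, where $S=n$ for the second-order rule and $S=\min\{n,\ 4m+16D^*/\tau^2\}$ for MVP.*

If a predictor of norm $B$ has zero hinge loss, then $D^*\le B^2/2$. For any fixed $C$ and $\tau$, the MVP bound is then independent of $n$. We now show that the factor $n$ for the second-order rule is necessary.

### 4.2 A Hard Distribution

Fix $0\le\gamma\le0.1$ and $0<\mu\le0.01$. On $\mathbb R^4$, use the kernel $\langle x,x'\rangle/1000$ and the following distribution.

| Points | Label | Mass |
|---|---|---|
| $o=(0,0,0,0)$ | $+1$ | $1/2-2\mu$ |
| $p_\pm=(0,\pm10,0,0)$ | $+1$ | $\mu$ each |
| $q_\pm=(\pm0.1,\pm10,0,\gamma)$ | $-1$ | $\mu$ each |
| $a_\pm(r)=(\pm(2-r),\pm(4+r^2/2),1,0)$, $r$ uniform on $[0,1]$ | $-1$ | $1/4-\mu$ per arc |

The predictor $1-2x_3$ has constant norm and hinge loss $4\mu$. If $\gamma>0$, then $1-2x_3-2x_4/\gamma$ has zero loss and squared norm $4000(1+\gamma^{-2})$.

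**Theorem 4.2** (Proof in Appendix C). *Let $C\le1$, and suppose $N=\min\{Cn\mu,\gamma^{-2}\}$ exceeds an absolute constant. With probability at least $0.9$, second-order SMO begins with $\Omega(nN)$ iterations during which it selects $\Omega(n)$ distinct examples, and every iterate has $\mathcal L_{0/1}(w,b)\ge0.1$ for every $b$.*

During this stretch, exactly one support vector lies on the arcs. Its arc determines whether SMO adds copies of $(p_+,q_+)$ or of $(p_-,q_-)$. These additions tilt $w$ until that support vector is selected. It then moves along its arc one example at a time, jumps to the other arc, and reverses the tilt.

### 4.3 Learning Runtime

Taking $\mu=0.01$ and $\gamma=100/B$ gives the following.

**Corollary 4.3.** *For all sufficiently large $B$, there is a distribution on which a predictor of norm at most $B$ has zero hinge loss, with this property. For every $\epsilon<0.1$, $n\ge B^2/\epsilon$ and $1/n\le\lambda\le1/B^2$, with probability at least $0.9$, second-order SMO spends time $\Omega(B^6/\epsilon^2)$ before any iterate has error at most $\epsilon$. Even with an unlimited cache, it evaluates $\Omega(n^2)$ kernel entries.*

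Theorems 3.3 and 4.1 give the matching bound $\tilde O(B^6/\epsilon^2)$ when $\epsilon=\Omega(\mathcal L^*)$.

Taking $\gamma=0$ instead gives a fixed distribution in $\mathbb R^3$. For any fixed $C\le1$ and $\tau$, the second-order rule takes $\Theta(n^2)$ iterations on it. If also $4C\le\tau$, then MVP takes only $O(n)$.

The separation extends to the Gaussian kernel.

**Corollary 4.4** (Proof in Appendix C). *There are a distribution on $\mathbb R^3$, a Gaussian bandwidth and a value of $C$, all independent of $n$, with the following property. For every fixed $\tau$, MVP takes $O(1)$ iterations. For large $n$, the second-order rule takes at least $n/5$, with probability at least $0.9$.*

There is a simple remedy. Score candidate pairs by their actual gain, and include the MVP among them. If $8C\le\tau$, the MVP gains at least $CV/2$, whereas any pair gains at most $Cg$. By the induction in Theorem 3.1, this is a $\tfrac12$-rule, so Theorem 3.3 applies.

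## 5 Stopping Early

Although the dual converges linearly from the first iteration, the predictor need not move appreciably for a long time.

**Theorem 5.1** (Proof in Appendix D). *For $\eta,\delta\in(0,1)$ there is $A=A(\eta,\delta)$ with the following property. Take any kernel, any distribution with Bayes error $R$, and $n\ge A$. With probability at least $1-\delta$, every MVP iterate with $t\le(R-4\eta)n/2$ satisfies*

$$\|w^{(t)}\|\le\frac{A}{\lambda\sqrt n},\qquad V^{(t)}\ge2-AC .$$

Suppose $R>0$ and $\inf\mathcal L=2R$, as holds for the Gaussian kernel. Fix $\tau$, and let $\lambda\to0$ with $\lambda\sqrt n\to\infty$. Then $m\le(2R+o(1))n$ in probability, so the run lasts $O(Rn\ln(1/\tau))$ iterations. For the first $(1/2-o(1))Rn$ of them, $w$ is asymptotically zero. The slow stage thus occupies a constant fraction of the run.

A small $w$ could still point in a useful direction. The next result shows that it need not.

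**Proposition 5.2** (Proof in Appendix D). *For $0<\mu\le0.01$ there is a planar distribution with $B=4$ and $\mathcal L^*=4\mu$, with the following property. If $C\le1$ and $n\mu$ is sufficiently large, then with probability at least $0.4$ the first $n\mu$ MVP iterates have error at least $0.2$, for every bias.*

## 6 Relationship to Other Methods

**Table 1.** Cost of reaching error $\mathcal L^*+\epsilon$, up to logarithmic factors, with $\eta=\epsilon/(\mathcal L^*+\epsilon)$. Starred entries are tight in the sense of Corollary 4.3.

| | Overall | $\epsilon=\Omega(\mathcal L^*)$ |
|---|---|---|
| SBP | $B^4/(\eta^3\epsilon)$ | $B^4/\epsilon$ |
| Dual decomposition, as bounded by Cotter et al. | $B^4/(\eta^2\epsilon^2)$ | $B^4/\epsilon^2$ |
| **SMO with MVP, time** | $B^4/(\eta^3\epsilon)$ | $B^4/\epsilon$ |
| **Second-order SMO, distinct kernel entries** | $B^4/(\eta^2\epsilon^2)$ | $B^4/\epsilon^2$ \* |
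| **Second-order SMO, time** | $B^6/(\eta^5\epsilon^2)$ | $B^6/\epsilon^2$ \* |

### 6.1 Dual Decomposition Methods

Hush et al. (2006) and List and Simon (2007) obtain polynomial bounds for specially chosen "rate certifying" working sets. Their iteration bounds grow with $n$. Comparing a violation with the dual gap, as in Lemma 2.1, follows their approach. Lemma 2.2 is a standard complementary slackness calculation combined with a rescaling.

Chen et al. (2006) prove eventual linear convergence for $\theta$-rules. Theorem 3.1 gives an explicit rate from the start, until the violation falls to $4C/\theta$. The second-order rule is a $\theta$-rule with $\theta$ depending on the smallest distance between examples (Fan et al., 2005). Theorem 4.2 shows that no absolute constant can replace this $\theta$.

Gain-based selection appears in Fan et al. (2005) and Glasmachers and Igel (2006). Glasmachers (2013) reports that many early SMO steps end at a bound.

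### 6.2 Stochastic and Greedy Coordinate Ascent

Shalev-Shwartz and Zhang (2013) prove a bound of $\tilde O(n+1/(\lambda\epsilon))$ iterations for uniformly random coordinates without a bias. The closest greedy analyses are those of Karimireddy et al. (2019), for single coordinates, and Ramesh et al. (2023). Both use $\ell_1$ geometry. With bounds and an equality constraint, the dimension-free rate of the latter uses a rule that may update more than two variables. Neither derives a learning runtime.

### 6.3 Lower Bounds

Steinwart (2003) shows that noisy data force linearly many support vectors. Bottou and Lin (2007) describe solver cost as roughly quadratic for small $C$ and cubic for large $C$. We find cubic cost at every fixed $C\le1$. To our knowledge, no earlier result separates the two working set rules on i.i.d. data.

## 7 Summary and Discussion

The worst-case advantage of the SBP over dual decomposition disappears for first-order SMO, and is larger than previously estimated for second-order SMO.

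Our analysis assumes exact arithmetic and does not model shrinking. The constants in the lower bound are large, and it does not contradict the good performance of the second-order rule on typical data. Outside the range $4C\le\tau$, we prove only the weaker MVP bound of Theorem 4.1. We have not addressed the separate question of Cotter et al. about lower bounds for all black-box algorithms.

## A Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Since $D(\alpha)\ge0$, we have $\|w\|^2\le2\|\alpha\|_1$. The point $\alpha/2$ is feasible, so

$$D^*\ge\|\alpha\|_1/2-\|w\|^2/8\ge\|\alpha\|_1/4 .$$

The same bound applies to an optimum $\beta^*$.

By concavity, the gap is at most $\sum_kF_k(\beta^*_k-\beta_k)$. Positive differences occur only in $I_{\rm up}$, and negative ones only in $I_{\rm low}$. Each group has total size $\|\beta^*-\beta\|_1/2\le4D^*$. ∎

*Proof of Lemma 2.2.* Put $h=\tau/2$ and $c_i=y_i(\langle w,\Phi(x_i)\rangle+b)$, so that $1-c_i=y_i(F_i-b)$. At termination, $c_i\ge1-h$ unless $\alpha_i=C$, and $c_i\le1+h$ unless $\alpha_i=0$. In all cases,

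$$C\max(0,1-h-c_i)\le\alpha_i(1+h-c_i).$$

Summing, and using $\sum_i\alpha_ic_i=\|w\|^2$, gives

$$\frac{1-h}{\lambda}\hat{\mathcal L}(\tilde w,\tilde b)\le(1+h)\|\alpha\|_1-\|w\|^2 .$$

Hence $(1-h)^2P(\tilde w,\tilde b)\le D(\alpha)+h\|\alpha\|_1\le(1+4h)D^*$. Finally, $(1+4h)/(1-h)^2\le1+8h$ for $h\le1/16$. ∎

## B Data-Laden Analysis

*Proof of Lemma 3.2.* We use the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002), in the linear form of Catoni (2007).

Define $\phi(z)=\min(3/2,1-z)$ for $z\le1/2$, and $\phi(z)=0$ otherwise. Let $\zeta$ be a centered Gaussian with variance at most $\nu=1/(32\ln(9/\epsilon))$. We claim that

$$\mathbf 1_{z\le0}-\epsilon/3\ \le\ \mathbb E\phi(z+\zeta)\ \le\ \max(0,1-z)+\epsilon/3. \tag{B.1}$$

Replacing $\zeta$ by $\zeta'=\zeta\mathbf 1_{|\zeta|<1/4}$ changes the expectation by at most $3e^{-1/(32\nu)}=\epsilon/3$. The claim then follows from three observations.

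- For $z\le0$, monotonicity gives $\mathbb E\phi(z+\zeta')\ge\mathbb E\phi(\zeta')=1$.
- For $z\le3/4$, we have $\phi(z+\zeta')\le1-z-\zeta'$, which has mean $1-z$.
- For $z>3/4$, we have $\phi(z+\zeta')=0$.

Let $\mathcal R$ and $\hat{\mathcal R}$ be the expected and empirical $\phi$-losses, and put $\kappa=2\eta/3$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $0\le\phi\le3/2$, each fixed predictor satisfies

$$\mathbb E\exp\big(n\kappa[(1-\eta/2)\mathcal R-\hat{\mathcal R}]\big)\le1.$$

Average over a prior $\pi$, then apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-\delta$, every distribution $Q$ satisfies

$$\mathbb E_Q\mathcal R\le(1+\eta)\mathbb E_Q\hat{\mathcal R}+\frac{3(\mathrm{KL}(Q\|\pi)+\ln(1/\delta))}{\eta n}.$$

Let $\pi$ give independent $\mathcal N(0,\nu/2)$ values to the bias and to the coordinates of $w$ in an orthonormal basis. The response at any $x$ is then an almost surely convergent Gaussian series of variance at most $\nu$. Let $Q$ be $\pi$ shifted by $(w,b)$, so that $\mathrm{KL}(Q\|\pi)=(\|w\|^2+b^2)/\nu$. Applying (B.1) proves the first statement. For the second, use $\phi(z)=\mathbf 1_{z\le1/2}$. ∎

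*Proof of Theorem 3.3.* Clipping $b_u$ to $[-B-1,B+1]$ increases no loss, so we may assume that the losses of $(u,b_u)$ are at most $4B$. By Bernstein's inequality, $\hat{\mathcal L}(u,b_u)\le\mathcal L^*+\epsilon$ except with probability $e^{-n\eta\epsilon/(8B)}\le\delta$. In that case,

$$\lambda D^*\le\mathcal L^*+2\epsilon\le2\epsilon/\eta.$$

This gives $D^*\le2B^2/\eta$ and $m\le2n\epsilon/\eta$. Also $C\le\theta\eta/600$, so Theorem 3.1 gives the iteration count and the runtime.

Since $|b|\le1+\|w\|$, we have $\|\tilde w\|^2+\tilde b^2\le3\|\tilde w\|^2+3$. By the choice of $n$, the last term of Lemma 3.2 is at most $\lambda\|\tilde w\|^2/2+\epsilon$. Lemma 2.2 now gives

$$\mathcal L_{0/1}\le(1+\eta)\lambda P(\tilde w,\tilde b)+2\epsilon\le(1+\eta)(1+\eta/2)(\mathcal L^*+2\epsilon)+2\epsilon\le\mathcal L^*+8\epsilon.\quad∎$$

## C Analysis of the Second-Order Rule

### C.1 Proof of Theorem 4.1

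Under either rule, the selected slope is at least that of the MVP, and so exceeds $\tau/2$. A step moves $w$ by $sd$ and, by (2.1), gains at least $\tau sd/4$. The path of $w$ therefore has length at most $4D^*/\tau$.

Divide the run into phases. A new phase begins whenever $w$ is farther than $\tau/8$ from its value at the start of the current phase. There are at most $1+32D^*/\tau^2$ phases.

The iterates from which the steps of one phase start are within $\tau/4$ of each other. This has two consequences.

1. An unclipped step moves $w$ by $g/d>\tau/2$, so it ends its phase.
2. If $(i,j)$ is selected during a phase, then $F_i>F_j$ at all of these iterates, because the difference varies by at most $\tau d/4<g$.

Suppose $\beta_i$ is increased at time $t$, and let $H=\{k:F_k^{(t)}>F_i^{(t)}\}$. Since $i$ maximizes $F^{(t)}$ over $I_{\rm up}$, the sum $\sum_{k\in H}\beta_k$ has its largest possible value at time $t$. By (2), no step of the phase decreases this sum, so no later step of the phase can increase it either. But by (2), a step that decreased $\beta_i$ would increase it.

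Thus, within a phase, a variable that has increased never decreases again. Each variable reaches each end of its interval at most once, so a phase has at most $2n+1$ steps.

For MVP, the symmetric argument also applies to $j$, so each variable is monotone within a phase. Every clipped step can then be charged to a distinct variable that is nonzero at the start or end of the phase.

It remains to count nonzero variables. By Lemma 2.1, at most $4m$ have $\alpha_k=C$. A clipped step never increases the number with $0<\alpha_k<C$, and an unclipped step increases it by at most two. An unclipped step gains $g^2/(2d^2)>\tau^2/8$. Hence at most $4m+16D^*/\tau^2$ variables are nonzero at any time. ∎

### C.2 Proof of Theorem 4.2

Put $c=C/1000\le10^{-3}$ and $v=-\sum_i\beta_ix_i/1000$. An example $(x,y)$ then has $F(x)=y+\langle v,x\rangle$. We measure slopes using Euclidean distance, which does not affect the rule.

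Call an example *used* if its $\alpha$ equals $C$. Every slope selected below is at least $0.3$, which exceeds $c$ times the diameter of the data. Hence every step has $s=C$. It follows that $I_{\rm up}$ consists of the unused positives and used negatives, and $I_{\rm low}$ is its complement.

**The sample.** Since $n\mu\ge N$ is large, the following hold together with probability at least $0.9$:

- each of $p_\pm,q_\pm$ occurs more than $n\mu/2$ times;
- each arc has at least $n/5$ points, all distinct, including one with $r\le0.1$ and one with $r\ge0.9$;
- the last positive example is $o$ (this has probability about $1-4\mu\ge0.96$).

The first iteration selects $o$ and its nearest negative, which lies on an arc. The slope exceeds $0.39$.

**The invariant.** We show that the used examples are always one copy of $o$, one arc point $z$, and $k_\pm$ copies of each of $p_\pm$ and $q_\pm$. We also show that $\rho=0.1c(k_+-k_-)$ satisfies $|\rho|\le2.05$. The induction continues while

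$$k=k_++k_-\le k_0=\min\{n\mu/2,\ 1/(2c\gamma^2)\}.$$

In such a state, unused copies of $p_\pm$ and $q_\pm$ exist, and

$$v=(\rho+cz_1,\ cz_2,\ c,\ c\gamma k).$$

By symmetry, assume $z=a_+(r)$. Then $|v_1|\le2.1$, $\ 4c\le v_2\le4.5c$ and $0\le\gamma v_4\le1/2$. Consequently,

$$F(p_\pm)=1\pm10v_2,\quad F(o)=1,\quad F(q_\pm)<0,\quad F(p_+)-F(q_+)\ge1.29.$$

SMO therefore does not halt, and $i$ is either an unused copy of $p_+$ or the point $z$.

**Case 1: $i$ is a copy of $p_+$.** The slope to $q_+$ exceeds $1.29/0.15>8$. Every other candidate is at distance at least $5.5$ and has $g\le7$. So $j$ is a copy of $q_+$, and $k_+$ increases by one.

The inequality $F(z)\le F(p_+)$ gives $v_1z_1\le2+6v_2$. Since $z_1\ge1$, we had $\rho\le v_1\le2.03$ before the step. The invariant is preserved.

**Case 2: $i$ is $z$.** Now $F(z)\ge F(p_+)$ gives $v_1z_1\ge2+21c$, so $v_1>1$.

Points $a_+(r')$ with $r'<r$ have larger $F$ and are not candidates. For $r'>r$, put $\bar r=(r+r')/2$. Then $z-a_+(r')=(r'-r)(1,-\bar r,0,0)$, and the slope is

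$$\frac{v_1-v_2\bar r}{\sqrt{1+\bar r^2}}. \tag{C.1}$$

This is at least $0.7v_1$, and it strictly decreases in $r'$.

For a candidate $x$ off this arc, put $\Delta=z-x$. We have $F(z)-F(x)\le\langle v,\Delta\rangle$ and $v_4\Delta_4\le0$. Its slope is therefore at most

$$v_1\big(|\Delta_1|/\|\Delta\|+0.006\big). \tag{C.2}$$

All such $x$ have $|\Delta_1|\le|\Delta_2|/2$, so (C.2) is at most $0.46v_1$. Hence, if there is a next sample point on the arc, it replaces $z$.

Otherwise $z$ is the last sample point of its arc, and $r\ge0.9$. The five atoms have $|\Delta_1|\le1.2$ and $|\Delta_2|\ge4.4$, so their slopes are at most $0.27v_1$. The first sample point of the other arc has $\Delta_1\ge2.9$, $\ 0<\Delta_2\le8.51$ and $\Delta_3=\Delta_4=0$. Its slope is at least $0.32v_1$.

Along that other arc, the slope is $v_1\cos\psi+v_2\sin\psi$, where $\psi\in[\arctan2,\pi/2]$ is the angle of $(\Delta_1,\Delta_2)$. The angle increases with $r'$, and the slope decreases with the angle. So $z$ is replaced by the *first* sample point of the other arc. In both situations the invariant is preserved.

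**Counting.** SMO terminates by Theorem 4.1, but cannot do so while $k\le k_0$. Case 1 therefore occurs more than $k_0$ times.

During one visit of $z$ to an arc, $\rho$ moves monotonically within $[-2.05,2.05]$. Case 1 thus occurs at most $41/c$ times per visit, and there are at least $ck_0/41=\Omega(N)$ visits. Each visit, apart from the first and last, selects every sample point of its arc. This gives $\Omega(nN)$ iterations and at least $n/5$ distinct examples.

**The error.** The predictor is $b-\langle v,x\rangle$. If $b\le0$, it errs on $o$. If $b>0$, it errs on every negative with $\langle v,x\rangle\le0$. This also covers the initial iterate $v=0$.

For the later iterates,

$$\langle v,a_\pm(r)\rangle=c\pm f(r),\qquad f(r)=v_1(2-r)+v_2(4+r^2/2).$$

So one of $a_\pm(r)$ is misclassified whenever $|f(r)|\ge c$. The function $f(r)/(2-r)$ is monotone, with derivative of magnitude at least $|v_2|\ge4c$. Hence $|f|<c$ on a set of length at most $1/2$, and the error is at least $(1/4-\mu)/2>0.1$. ∎

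### C.3 Proof of Corollary 4.4

Take $\gamma=0$, $\mu=0.01$ and $c=10^{-3}$. Use the kernel $\exp(-\|x-x'\|^2/2\sigma^2)$ with $C=c\sigma^2$, which is the linearizing scaling of Keerthi and Lin (2003).

The classes have disjoint compact supports, and the Gaussian RKHS is dense in the continuous functions on a compact set (Steinwart, 2001). Some fixed $u$ therefore has zero hinge loss. Then $D^*\le\|u\|^2/2$, and Theorem 4.1 gives the claim for MVP.

For the second-order rule, repeat the induction of Section C.2 for $k\le123/c$. This range includes a complete traversal of an arc. In these states $\|\beta\|_1=O(\sigma^2)$. Expanding the exponential and using $\sum_i\beta_i=0$ gives

$$F(x)=y+\langle v,x\rangle+\text{const}+e(x),$$

where $v=-\sum_i\beta_ix_i/\sigma^2$ has the same form as before. The function $e$ and its first two derivatives are $O(\sigma^{-2})$ on a ball containing the data. Also, $\sigma d/\|x-x'\|$ is a smooth function of $\|x-x'\|^2/\sigma^2$ that equals $1$ at zero.

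After division by $\sigma$, the slopes and their derivatives in $r'$ therefore change by $O(\sigma^{-2})$, uniformly over the sample. For two points on the same arc, this follows by first dividing numerator and denominator by $r'-r$.

The derivative of (C.1) in $r'$ is at most $-c/2$, as is that of the slope along the other arc. The remaining comparisons have slack independent of $n$, with two harmless exceptions. Ties in the first iteration and between identical examples remain exact. The comparison of $F(z)$ with $F(p_+)$ may change, but the induction accepts either outcome. It thus holds for a sufficiently large constant $\sigma$. ∎

## D Analysis of Early Stopping

*Proof of Theorem 5.1.* Apply the second statement of Lemma 3.2 with $\epsilon=\eta$. Put $\gamma=A_0/\sqrt n$. Choose $A_0$ and then $A$ so that $\gamma\le1$ and the last term of the lemma is at most $\eta$ whenever $\|w\|^2+b^2\le8/\gamma^2$.

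No such predictor has margin at least $1$ on all but $2t$ examples. If it did, its error would be at most $(1+\eta)(R-4\eta)+2\eta<R$.

At time $t$, at most $2t$ examples have been selected. The constant predictors show that both labels remain among the others. Moreover, some unselected positive $i$ and negative $j$ satisfy

$$\langle w,\Phi(x_i)-\Phi(x_j)\rangle\le\gamma\|w\|.$$

Otherwise $2w/(\gamma\|w\|)$, with a bias of size at most $2/\gamma$, would have margin at least $1$ on all unselected examples. Hence $V\ge2-\gamma\|w\|$.

The MVP then has $\langle w,\Phi(x_i)-\Phi(x_j)\rangle=y_i-y_j-V\le\gamma\|w\|$. Since $s\le C$, the usual Perceptron norm calculation gives

$$\|w^{(t+1)}\|^2\le(\|w^{(t)}\|+C\gamma)^2+4C^2.$$

By induction, $\|w^{(t)}\|\le C\gamma t+2C\sqrt t\le(A_0+2)C\sqrt n$. Both claims follow. ∎

*Proof of Proposition 5.2.* Use the linear kernel. For each label $y$, put mass $1/4-\mu$ at each of $(\pm1/2,y/4)$, and mass $\mu$ at each of $(\pm1,0)$. Call these points heavy and light, respectively. The vector $u=(0,4)$ has hinge loss $4\mu$.

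With probability at least $0.4$, each light labeled point occurs more than $n\mu/2$ times, and the first pair consists of heavy points with different first coordinates. The first step then gives $w=C(\pm1,1/2)$.

In this state, the MVP consists of a positive at $(-\operatorname{sign}w_1,0)$ and a negative at $(\operatorname{sign}w_1,0)$. It has $g=2+2C\ge4C$, so $s=C$, and the step only flips the sign of $w_1$. There are enough light points for this to continue for more than $n\mu$ iterations.

Throughout, the four heavy points, ordered by response, have labels $-,+,-,+$. Every threshold errs on one of them, so the error is at least $1/4-\mu>0.2$. ∎
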